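# Supervised Losses in Conditional Generative Adversarial Networks for Causal Mediation Analysis: Condensation, Spurious Effects, and an Exact Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adversarial estimators of individualized mediation effects add supervised losses, with fixed weights, to the loss of a conditional generative adversarial network (CGAN). Existing convergence arguments omit the effect of these terms on the inferential generator. We determine what that generator estimates when they are retained. With the preceding imputation step held fixed, and without smoothness assumptions, its conditional distributions converge to a Bose–Einstein reweighting of their targets, possibly with an atom. The weighted variance of the limit is at most $\log 2$ in every dimension, and this constant is sharp. With three or more mediators, sufficiently large weights force a positive fraction of the limit onto the conditional mean. With two mediators, an unidentifiable coupling can decide whether this happens. The limit can show an indirect effect when treatment does not affect the mediator, with a sign determined by the propensity score. Nevertheless, the distortion is invertible, and we obtain a consistent correction of the mediator generator that needs no retraining.

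*Key words and phrases:* Bose–Einstein condensation, causal mediation analysis, CGAN, individualized causal effects, mode collapse.

## 1. Introduction

A natural indirect effect is an integral of an outcome regression against two conditional distributions of a mediator (Imai et al., 2010). When the regression is nonlinear, the means of these distributions do not suffice. Huan, Song and Yuan (accepted; henceforth HSY) therefore learn them with CGANs, extending Yoon et al. (2018) and Huan et al. (2024) to survival outcomes. Their method, CGAN-ICMA-SO, has a mediator layer and an outcome layer. In each layer, a counterfactual block imputes the missing potential value, and an inferential block learns to generate the completed pair.

Every block also has supervised losses, whose default weights equal one. In a counterfactual block these are harmless, because they involve outputs that the discriminator does not see. In an inferential block, the adversarial and supervised losses act on the same outputs. What does this block estimate, and what does the resulting indirect effect measure?

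The conflict between the two kinds of loss is known in image generation. Isola et al. (2017) observed generators that ignore their noise. Lee et al. (2019) showed that the two losses have no common minimizer, but did not determine the minimizer of their sum; see also Ramasinghe et al. (2021). The convergence results of Zhou et al. (2022) and Liu et al. (2021) concern objectives without a supervised term. Recent generative methods for causal distributions use different objectives (Tamano and Imaizumi, 2026; Zhang et al., 2026).

Our population problem is a risk minimization with a Jensen–Shannon penalty. Daunas et al. (2024) obtained its solution among absolutely continuous measures and noted that normalization can fail. Westerhout and Nguyen (2026) characterized attainment by a density for general $f$-divergences. Singular parts in entropy problems are classical (Borwein and Lewis, 1993), the prototype being the ideal Bose gas and its condensation in three dimensions. We claim no novelty for the form of this solution.

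This study makes four contributions. First, we derive a sharp, dimension-free bound on the variability that the generator retains. Second, we prove that the neural estimator converges to the Bose–Einstein law, conditionally on the covariates and including the atom. Third, we identify when the mediator generator collapses and show that it produces spurious indirect effects. Fourth, we invert the distortion. In particular, the convergence to the true law stated in Theorems 1 and S.2 of HSY fails in general for fixed positive weights.

Section 2 describes the estimator. Sections 3 and 4 give its population target and its convergence. Section 5 treats the causal effects, and Section 6 concludes. Proofs are in the Supplementary Material below.

## 2. Setting

### 2.1 Notation and general assumptions

Let $X$ be the covariates, $T\in\{0,1\}$ the treatment, $Y$ the event time, $C$ the censoring time, and $\delta$ the event indicator. The mediator $M$ lies in a compact box $\mathcal M\subset\mathbb R^k$; HSY take $k=1$. Assume $p_t(x)=\Pr(T=t\mid X=x)>0$. Let $F_{t,x}$ be the law of $M$ given $X=x,T=t$, and let $\mu_t(x)$ be its mean.

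Fix an arm $t'$, and assume that $g_x(m)=\mathbb E(Y\mid X=x,T=t',M=m)$ is bounded and continuous in $m$. Under sequential ignorability, the individualized natural indirect effect is
$$\xi(x)=\int g_x\,dF_{1,x}-\int g_x\,dF_{0,x}.$$

For finite measures $P,Q$, define
$$\mathbb L(P,Q)=\sup_{0\le D\le1}\Big\{\int\log D\,dP+\int\log(1-D)\,dQ\Big\}.$$
The supremum is attained at $D=dP/d(P+Q)$ (Goodfellow et al., 2014). We write $\|\cdot\|$ for the total variation norm, $W_1$ for the Wasserstein distance, and $\sigma$ for the logistic function.

An inferential block has a conditioning variable $V\sim\rho$, and a target $U$ in a compact box $\mathcal U\subset\mathbb R^d$ with conditional law $P_v$. A generator $I(Z,v)$, with independent noise $Z$, and a discriminator $\sigma(f)$ have population objective
$$\mathcal L(I,f)=\mathbb E\log\sigma\{f(V,U)\}+\mathbb E\log\sigma\{-f(V,I(Z,V))\}+\mathbb E R_V\{I(Z,V)\}.\tag{2.1}$$
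Here $R_v$ is the supervised risk, specified next.

### 2.2 Mediator layer

**Counterfactual block.** A generator completes $M$ to $U=(U_0,U_1)\in\mathcal M^2$ with $U_T=M$, using $(X,T,M)$ and noise. It minimizes
$$\sup_D\mathbb E[T\log D(X,U)+(1-T)\log\{1-D(X,U)\}].$$
We call a population minimizer *exact*. The following is a conditional version of Lemma 1 of HSY.

**Lemma 1.** *The laws $P_x$ of $U$ given $X=x$ produced by exact counterfactual generators are precisely the measurable families of couplings of $F_{0,x}$ and $F_{1,x}$.*

The data do not identify this coupling.

**Inferential block.** Here $V=X$ and $d=2k$. Equation (S2.3) in the supplement of HSY gives
$$R_x(u)=\mathbb E\big[\alpha_2|(u_1-u_0)-(U_1-U_0)|^2+\alpha_3|u_T-M|^2\mid X=x\big].$$
(Their Algorithm 1 prints the first term without the square; we follow the defining equation.) Put
$$A_x(u)=\alpha_2|u_1-u_0|^2+\alpha_3\{p_0(x)|u_0|^2+p_1(x)|u_1|^2\}.$$
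For an exact counterfactual generator, with $\mu=(\mu_0,\mu_1)$,
$$R_x(u)-\min R_x=A_x\{u-\mu(x)\}.\tag{2.2}$$

### 2.3 Outcome layer

Here $V=(X,M)$, and $U$ is a completed pair of event times. Following Algorithm 1 of HSY, $\rho$ and $P_v$ refer to uncensored subjects, and
$$\begin{aligned}R_v(u)={}&\mathbb E\big[\alpha_5|(u_1-u_0)-(U_1-U_0)|+\alpha_6|u_T-Y|\mid V=v,\delta=1\big]\\&+\alpha_6\,r(v)\,\mathbb E\big[(C-u_T)_+\mid V=v,\delta=0\big].\end{aligned}$$
We assume that times are bounded, that $0<\Pr(\delta=1)<1$, and that the law of $V$ given $\delta=0$ has a density $r$ with respect to $\rho$.

In both layers, $R_v$ is continuous and $\sup_uR_v(u)$ is $\rho$-integrable.

## 3. Distribution Matching with a Supervised Loss

Fix $v$ and omit it from the notation. Put $c=R-\min_{\mathcal U}R$ and
$$J(Q)=\mathbb L(P,Q)+\int c\,dQ.$$
For $0<s\le1$, define
$$w_s=\frac1{s^{-1}e^c-1},\qquad N(s)=\int w_s\,dP.$$
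Let
$$\theta=\sup\{s<1:N(s)\le1\},\qquad\kappa=\{1-N(1)\}_+.$$

**Theorem 1.** *Let $P$ be any probability measure on $\mathcal U$, and let $c$ be continuous with minimum zero.*

*(i) The minimizers of $J$ over probability measures on $\mathcal U$ are*
$$Q^*=w_\theta P+\kappa\nu,\tag{3.1}$$
*where $\nu$ is any probability measure on $\{c=0\}$. Their optimal discriminator is $D^*=1-\theta e^{-c}$, and*
$$J(Q)-J(Q^*)\ge\Big(\int D^*\,d|Q-Q^*|\Big)^2.\tag{3.2}$$

*(ii) We have $\int c\,dQ^*\le\log2$.*

*(iii) We have $Q^*=P$ if and only if $c$ is $P$-almost surely equal to a constant not exceeding $\log2$.*

The weight $w_\theta$ is the Bose–Einstein occupation number at energy $c$, and $\kappa$ is the condensed fraction. The next result shows that $\log2$ is a universal threshold when $c$ concentrates, as is common in high dimension.

**Corollary 1.** *Consider problems $(\mathcal U_j,P_j,c_j)$ in which $c_j\to a\in(0,\infty)$ in $P_j$-probability. Put $\gamma=\min\{1,(e^a-1)^{-1}\}$. For every $0<\epsilon<a$,*
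$$\big\|1_{\{c_j>\epsilon\}}Q_j^*-\gamma P_j\big\|\to0,\qquad Q_j^*(c_j\le\epsilon)\to1-\gamma.$$
*In particular, $\|Q_j^*-P_j\|\to0$ if and only if $a\le\log2$.*

Taking $a=\log2$ shows that Theorem 1(ii) is sharp, even among laws with densities.

For example, take $k\to\infty$ independent, uniformly bounded mediators with unit variance in both arms. Use the product coupling and $\alpha_2=\alpha_3=1/k$. Then $a=3$. About $5\%$ of the draws follow the target, and the remaining $95\%$ have vanishing average squared distance from the mean.

## 4. Convergence

### 4.1 Regularity conditions

Let $\mathcal I_n$ consist of all ReLU networks of width at most $\mathcal W$ and depth at most $\mathcal H$, with outputs clipped to $\mathcal U$. Let $\mathcal D_n$ consist of all real-valued ReLU networks of width at most $\widetilde{\mathcal W}$ and depth at most $\widetilde{\mathcal H}$, clipped to $[-\mathcal B,\mathcal B]$.

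The empirical objective $\widehat{\mathcal L}$ replaces the expected losses in (2.1) by averages over $n$ independent subjects, with one noise draw each. In the outcome layer, censored and uncensored subjects are averaged separately. The estimator $\widehat I$ is any measurable choice that minimizes $\sup_{f\in\mathcal D_n}\widehat{\mathcal L}(I,f)$ over $\mathcal I_n$ up to $o_p(1)$. Let $\widehat Q_v$ be the law of $\widehat I(Z,v)$.

(A.1) The counterfactual generator is a fixed measurable map. The range $\mathcal V$ of $V$ is compact, and $P_v$ has a Lebesgue density for $\rho$-almost every $v$.

(A.2) The noise has a Lebesgue density on $\mathbb R^{d_z}$, with $d_z\ge d$.

(A.3) Either $R_v$ has a unique minimizer for $\rho$-almost every $v$, or all supervised weights are zero.

(B.1) As $n\to\infty$, each of $\mathcal W$, $\mathcal H$, $\widetilde{\mathcal W}/\mathcal W$, $\widetilde{\mathcal H}-\mathcal H$ and $\mathcal B$ tends to infinity.

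(B.2) $\mathcal B^2\widetilde{\mathcal W}^2\widetilde{\mathcal H}^2\log(\widetilde{\mathcal W}\widetilde{\mathcal H})\log n/n\to0$.

Condition (A.3) makes the minimizer $Q_v^*$ unique. It holds in the mediator layer whenever $\alpha_3>0$.

### 4.2 Limit of the inferential generator

**Theorem 2.** *Under (A.1)–(A.3), (B.1) and (B.2), in either layer,*
$$\mathbb E\int W_1(\widehat Q_v,Q_v^*)\,\rho(dv)\to0.$$

Weak convergence of the joint law of $(V,\widehat I)$ would not suffice for individualized effects, because it allows rapid oscillation in $v$. We exclude such oscillation by placing several copies of the generator inside the discriminator.

With zero weights, $Q_v^*=P_v$. Theorem 2 then gives conditional consistency of the ordinary CGAN. The metric is weaker than the total variation used by Zhou et al. (2022) and HSY, but we need neither a continuous target generator nor bounds on density ratios over the generator class.

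## 5. Individualized Causal Effects

In Sections 5.1–5.3 we consider the mediator layer with $\alpha_3>0$. Unless stated otherwise, the counterfactual generator is exact and $F_{0,x},F_{1,x}$ have densities. We omit a fixed $x$, and write $Q^*(P)$ and $\kappa(P)$ to show the dependence on the coupling. By (2.2), $\kappa(P)$ is the mass of $Q^*(P)$ at $\mu$.

### 5.1 Collapse of the mediator generator

**Corollary 2.** *For every counterfactual generator, exact or not, $(I_0,I_1)\sim Q^*$ satisfies*
$$\alpha_2\operatorname{tr}\operatorname{Var}(I_1-I_0)+\alpha_3\sum_{t=0}^1p_t\operatorname{tr}\operatorname{Var}(I_t)\le\log2.$$

Hence the mediator distributions are estimated inconsistently wherever the residual variance $\sum_tp_t\operatorname{tr}\operatorname{Var}(M\mid X=x,T=t)$ exceeds $(\log2)/\alpha_3$.

**Remark 1.** The loss of variance can be much greater. Let $k=1$, $\alpha_2=\alpha_3=1$ and $p_1=1/2$, and let $P$ be a product of uniform laws of variance $\tau^2$. The matrix of $A$ has determinant $5/4$, and its inverse has diagonal entries $6/5$. Since $w_\theta\le w_1$,
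$$\operatorname{Var}(I_t)\le\frac1{12\tau^2}\int_{\mathbb R^2}\frac{u_t^2\,du}{e^{A(u)}-1}=\frac1{12\tau^2}\cdot\frac{6/5}{\sqrt{5/4}}\cdot\frac{\pi^3}{12}<\frac{0.232}{\tau^2}.$$
The generated variance thus tends to zero as the true variance grows.

Let $b(s)=(e^s-1)^{-1}$, and let $\zeta$ be the Riemann zeta function.

**Theorem 3.** *(i) For every coupling,*
$$\kappa(P)\ge\Big(1-\mathbb E\big[b(\alpha_3|M-\mu_T|^2)\mid X=x\big]\Big)_+.\tag{5.1}$$
*If $F_1$ is a translate of $F_0$, some coupling attains equality.*

*(ii) If $k\ge3$ and both densities are at most $K$, every coupling satisfies*
$$\kappa(P)\ge1-K\zeta(k/2)(\pi/\alpha_3)^{k/2}.$$

*(iii) If $k\le2$ and each density is bounded away from zero near its mean, some coupling with a density has $\kappa(P)=0$ for all weights.*

*(iv) If $k=2$ and both densities are at most $K$, then*
$$\kappa(F_0\otimes F_1)\ge1-\frac{K^2\pi^4}{6\alpha_3^2p_0p_1}.$$

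The right side of (5.1) is identified from the observed data. For densities that are bounded, and bounded away from zero near their means, large weights force an atom under every coupling exactly when $k\ge3$.

### 5.2 Spurious indirect effects

To isolate the mediator layer, suppose that the outcome layer has the correct conditional mean $g_x$. Ignoring Monte Carlo error, the estimated indirect effect is $\int\{g_x(u_1)-g_x(u_0)\}\,d\widehat Q_x$. Under the conditions of Theorem 2, its limit is
$$\xi^*(P)=\int\{g(u_1)-g(u_0)\}\,dQ^*(P).$$

**Theorem 4.** *In (i) and (ii), assume $F_0=F_1=F$, so that $\xi=0$.*

*(i) Let $k=1$ and let $g$ be strictly convex. Suppose that $P$ has a density and is invariant under exchange of coordinates and under $u\mapsto2\mu-u$. Then*
$$\operatorname{sign}\xi^*(P)=\operatorname{sign}(p_0-p_1).$$

*(ii) Let $\alpha_2>0$. For every $k$, $F$ and $p_1$, and every continuous $g$ that is not constant on the support of $F$, some coupling with a density has $\xi^*(P)\ne0$. If $p_1=1/2$, both signs occur.*

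*(iii) Let $k=1$ and $g(m)=m$. For arbitrary $F_0,F_1$ and every coupling,*
$$|\xi^*(P)-\xi|\le\Big(\frac{\log2}{\alpha_2+\alpha_3p_0p_1}\Big)^{1/2}.$$
*No smaller constant is valid for all compactly supported mediator densities.*

Part (i) covers the product coupling of any symmetric mediator law. Even if $M(1)=M(0)$ for every subject, the limit is a negative indirect effect where treatment is likely and a positive one where it is unlikely. The reason is that the more frequently observed arm is shrunk more strongly. Part (ii) shows that balanced randomization and a linear outcome do not remove the problem.

### 5.3 An exact correction

For a probability measure $Q$ on $\mathcal U$ and a positive definite quadratic form $A$, define
$$a(Q,A)=\operatorname*{argmin}_{a\in\mathbb R^d}\Big\{2\log\int e^{A(u-a)}dQ-\int A(u-a)\,dQ\Big\}.\tag{5.2}$$
With $a=a(Q,A)$, define the signed measure
$$\mathcal R(Q,A)=\Big\{\frac{2e^{A(u-a)}}{\int e^{A(u'-a)}\,Q(du')}-1\Big\}\,Q.$$

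**Theorem 5.** *The objective in (5.2) is strongly convex, and $\mathcal R\{Q^*(P),A\}=P$ for every coupling $P$, whether or not $Q^*(P)$ has an atom.*

*Assume further the conditions of Theorem 2. Let $\widehat p_1(x)\in(0,1)$ and uniformly bounded $\widehat g_x$ satisfy*
$$\mathbb E\int\Big\{|\widehat p_1(x)-p_1(x)|+\sup_m|\widehat g_x(m)-g_x(m)|\Big\}\rho(dx)\to0.$$
*Form $\widehat A_x$ from $\widehat p_1$ and $\widehat p_0=1-\widehat p_1$. Then*
$$\widetilde\xi(x)=\int\{\widehat g_x(u_1)-\widehat g_x(u_0)\}\,d\mathcal R(\widehat Q_x,\widehat A_x)$$
*satisfies $\mathbb E\int|\widetilde\xi-\xi|\,d\rho\to0$.*

Azadi et al. (2019) correct generated samples by means of the fitted discriminator. Here the weights need only the generator, the tuning constants and the propensity score.

### 5.4 Outcome layer

**Remark 2.** In the outcome layer, the limit depends on the unit of time. Let $Y$ and $C$ be independent and uniform on $(0,s)$, independently of $(V,T)$. Let $P_v$ be the product of the two complete-case laws, and let $\alpha_6>0$.

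After division by $s$, the observed time has survival function $S(y)=(1-y)^2$ given either value of $\delta$, and the function $c$ becomes $s\,c_1$ for a fixed $c_1$. The derivative of the $\alpha_6$ terms in $u_t$ is proportional to $1-3S(u_t)$. The $\alpha_5$ term is minimized at $u_0=u_1$. Hence $c_1$ vanishes only at $u_0=u_1=1-3^{-1/2}$.

By Theorem 1(ii), the generated mean divided by $s$ tends to $1-3^{-1/2}\approx0.42$ as $s\to\infty$. As $s\to0$, we have $w_\theta\to1$ uniformly, and the ratio tends to the complete-case value $1/3$. The true ratio is $1/2$.

## 6. Discussion

Fixed supervised weights change the estimand of an inferential block. They make it depend on the propensity score, the measurement scale and an unidentified coupling. In the mediator layer, consistency is restored by dropping these terms or by applying Theorem 5.

Our results concern approximate global solutions of the minimax problem and do not describe gradient dynamics. The counterfactual generator is held fixed, as it is in the second step of the proof of Theorem S.3 of HSY. We do not treat the simultaneous growth of both blocks. The correction has exponential weights and may be noisy in finite samples. It also requires an outcome regression that handles censoring consistently, which the outcome layer of Remark 2 need not provide.

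## Supplementary Material

## S1 Proofs of Theoretical Results in Sections 2 and 3

### S1.1 Proof of Lemma 1

The optimal discriminator is $\Pr(T=1\mid X,U)$. The resulting value is minus the conditional entropy of $T$ given $(X,U)$. This is at least minus the conditional entropy of $T$ given $X$, with equality if and only if $T$ and $U$ are independent given $X$.

Given couplings $P_x$, draw the missing coordinate from its conditional law under $P_x$, given the observed coordinate. Then $U$ has law $P_x$ in both arms, so the lower bound is attained. Consequently, every exact generator gives conditional independence. For such a generator, the law of $U_t$ given $X=x$ equals its law given $X=x,T=t$, which is $F_{t,x}$. □

### S1.2 Proof of Theorem 1

On $(0,1)$, the function $N$ is finite, continuous and strictly increasing. Moreover, $N(1/2)\le1$ and $N(1-)=N(1)$. There are therefore two cases:

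- $\theta<1$, $N(\theta)=1$ and $\kappa=0$;
- $\theta=1$, $N(1)=1-\kappa$ and $P(c=0)=0$.

In both cases (3.1) is a probability measure, and
$$D^*Q^*=(1-D^*)P.\tag{S1.1}$$

(i) Since $D^*=1/(1+w_\theta)$, the integral $\int\log D^*dP$ is finite. For every probability measure $Q$,
$$\int\log D^*dP+\int\log(1-D^*)\,dQ+\int c\,dQ=\int\log D^*dP+\log\theta=:J_0.$$
Let $D_Q=dP/d(P+Q)$, and let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws. The Pinsker and Cauchy–Schwarz inequalities give
$$\begin{aligned}J(Q)-J_0&=\int\mathrm{kl}(D_Q,D^*)\,d(P+Q)\\&\ge2\int(D_Q-D^*)^2d(P+Q)\ge\Big\{\int|D_Q-D^*|\,d(P+Q)\Big\}^2.\end{aligned}$$
By (S1.1), $(D_Q-D^*)(P+Q)=D^*(Q^*-Q)$. Hence $D_{Q^*}=D^*$ and $J(Q^*)=J_0$, and (3.2) follows.

Every minimizer therefore agrees with $Q^*$ outside $\{D^*=0\}$. This set is empty in the first case and equals $\{c=0\}$ in the second.

(ii) We have $c\le c-\log\theta=\log(1+1/w_\theta)$. The function $t\log(1+1/t)$ is increasing and concave, and $\int w_\theta dP\le1$. By Jensen's inequality,
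$$\int c\,dQ^*\le\int w_\theta\log(1+1/w_\theta)\,dP\le\log2.$$

(iii) The measure $\kappa\nu$ is singular to $P$. Thus $Q^*=P$ requires $w_\theta=1$, that is, $c=\log(2\theta)$, almost surely. Conversely, if $c=a\le\log2$ almost surely, then $\theta=e^a/2$ and $w_\theta=1$. □

### S1.3 Proof of Corollary 1

For $s<1$, bounded convergence gives $N_j(s)\to(s^{-1}e^a-1)^{-1}$. By strict monotonicity, $\theta_j\to\min(1,e^a/2)$. On $\{c_j>\epsilon\}$, the weight $w_{\theta_j}$ is at most $(e^\epsilon-1)^{-1}$ and converges to $\gamma$ in $P_j$-probability. It follows that $1_{\{c_j>\epsilon\}}w_{\theta_j}-\gamma\to0$ in $L^1(P_j)$, which gives all the assertions. □

## S2 Proof of Theorem 2

For a kernel $Q=(Q_v)$, put
$$\mathcal J(Q)=\int\Big\{\mathbb L(P_v,Q_v)+\int R_v\,dQ_v\Big\}\rho(dv),\qquad\mathcal J^*=\mathcal J(Q^*).$$
The kernel $Q^*$ is measurable by (3.1) and (A.3). We need two lemmas.

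**Lemma 2.** *For every $\epsilon>0$, some ReLU network clipped to $\mathcal U$ generates a kernel $Q$ with $\mathcal J(Q)\le\mathcal J^*+\epsilon$.*

*Proof.* We first remove the atom. Replace it by the uniform law on the intersection of $\mathcal U$ with a ball of radius $\eta$ about it. The function $\mathbb L(P,\cdot)$ is nonincreasing on finite measures, and is unchanged by adding mass at a $P$-null point. Hence the replacement does not increase the adversarial term. The change in the supervised term tends to zero with $\eta$, by dominated convergence. We thus have a nearly optimal kernel with Lebesgue densities.

Next, $\mathcal J$ is continuous for the distance $\int\|Q_v-Q_v'\|\,d\rho$. In terms of densities $p,q$ with respect to a common dominating measure, the integrand of $\mathbb L$ is
$$p\log\frac p{p+q}+q\log\frac q{p+q}.$$
It is continuous and bounded in absolute value by $(p+q)\log2$. Generalized dominated convergence along subsequences gives continuity of $\mathbb L$ in total variation. Dominated convergence in $v$ then gives continuity of $\mathcal J$.

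It remains to approximate a kernel with densities in this distance. Viewing it as a map from $\mathcal V$ to $L^1(\mathcal U)$, we may assume that it takes finitely many values, each a finite mixture of uniform laws on boxes. Approximate the law of the first $d$ coordinates of $Z$, in total variation, by a finite mixture of uniform laws on disjoint boxes. For each value of the kernel, cut every noise box into slabs whose volumes are proportional to the target mixture weights. Map each slab affinely onto the corresponding target box. This map generates the kernel exactly under the approximating noise law.

By inner regularity, there are finitely many disjoint compact sets $K_j$ in the space of $(z,v)$, of total probability arbitrarily close to one, on each of which this map is an affine function $L_j$. By universal approximation followed by a ReLU, there are networks $\chi_j$ that vanish on $K_j$ and are at least one on the other sets. For large $\Lambda$, the network defined coordinatewise by
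$$\sum_j\{(L_j-\Lambda\chi_j)_+-(-L_j-\Lambda\chi_j)_+\}$$
equals $L_j$ on $K_j$ for each $j$. Clipping it to $\mathcal U$ completes the proof. □

The next proof combines Maurey's sampling argument with the compactness argument used for Young measures. Bai et al. (2019) also build discriminators from a generator class, for invertible generators.

**Lemma 3.** *Let $I_n\in\mathcal I_n$ be deterministic, with kernels $Q_n$. If*
$$\limsup_n\sup_{f\in\mathcal D_n}\mathcal L(I_n,f)\le\mathcal J^*,$$
*then $\int W_1(Q_{n,v},Q_v^*)\,d\rho\to0$.*

*Proof.* Fix a continuous $\phi:\mathcal U\to[0,1]$ and an integer $m$. Put
$$a_n(v)=\int\phi\,dQ_{n,v},\qquad a(v)=\int\phi\,dQ_v^*.$$
An average over $m$ independent noise draws has variance at most $1/m$. Hence there are points $z_{n1},\dots,z_{nm}$ such that
$$\bar a_n(v)=\frac1m\sum_{j=1}^m\phi\{I_n(z_{nj},v)\}\quad\text{satisfies}\quad\|\bar a_n-a_n\|_{L^2(\rho)}\le m^{-1/2}.\tag{S2.1}$$
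Let $S_n(v)=(I_n(z_{nj},v))_{j\le m}\in\mathcal U^m$.

By compactness, every subsequence has a further subsequence along which the law of $(V,S_n(V),I_n(Z,V))$ converges weakly. Write the limit as $\rho'(dv,ds)\,Q_{v,s}(du)$.

The $V$-marginal is always $\rho$. Therefore integrals also converge for integrands that are measurable in $v$, continuous in $(s,u)$, and dominated by a function in $L^1(\rho)$. This follows because continuous maps are dense in $L^1\{\rho;C(\mathcal U^{m+1})\}$.

Let $G(v,s,u)$ be any fixed ReLU network. The function $f_n(v,u)=G\{v,S_n(v),u\}$ is bounded uniformly in $n$. It is a network of width $m\mathcal W+O(1)$ and depth $\mathcal H+O(1)$. By (B.1), it eventually belongs to $\mathcal D_n$. Passing to the limit in $\mathcal L(I_n,f_n)$ gives
$$\int\Big\{\int\log\sigma(G)\,dP_v+\int\log\sigma(-G)\,dQ_{v,s}+\int R_v\,dQ_{v,s}\Big\}d\rho'\le\mathcal J^*.$$

Networks are dense in $L^1$ of any finite measure on a compact set, and $\log\sigma$ is Lipschitz. The inequality thus holds for every bounded measurable $G$. Take truncations of the logit of a jointly measurable version of $dP_v/d(P_v+Q_{v,s})$, and let the truncation level grow. We obtain
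$$\int\Big\{\mathbb L(P_v,Q_{v,s})+\int R_v\,dQ_{v,s}\Big\}d\rho'\le\mathcal J^*.$$
By Theorem 1 and (A.3), $Q_{v,s}=Q_v^*$ for $\rho'$-almost every $(v,s)$.

The integrand $\{m^{-1}\sum_j\phi(s_j)-a(v)\}\{\phi(u)-a(v)\}$ consequently has integral zero under the limit law. Since the subsequence was arbitrary,
$$\langle\bar a_n-a,\;a_n-a\rangle_{L^2(\rho)}\to0.$$
With (S2.1), this gives $\limsup_n\|a_n-a\|^2_{L^2(\rho)}\le m^{-1/2}$. Letting $m\to\infty$ shows that $a_n\to a$ in $L^2(\rho)$.

Finally, the 1-Lipschitz functions on $\mathcal U$ that vanish at a fixed point are totally bounded in the supremum norm. Kantorovich duality gives the conclusion. □

We now prove the theorem. ReLU networks with $S$ parameters and $L$ layers have pseudodimension $O(SL\log S)$ (Bartlett et al., 2019). The functions $f(v,u)$, the compositions $f\{v,I(z,v)\}$, and the coordinates of $I$ therefore form classes of pseudodimension at most
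$$\Pi_n=O\{\widetilde{\mathcal W}^2\widetilde{\mathcal H}^2\log(\widetilde{\mathcal W}\widetilde{\mathcal H})\}.$$
Their logarithmic covering numbers, at scale $1/n$ in the supremum norm on $n$ points, are $O(\Pi_n\log n)$ (Anthony and Bartlett, 1999, Theorem 12.2).

Each loss is bounded by $O(\mathcal B)$ and is a Lipschitz function of a fixed number of these outputs. Symmetrization and the finite-class maximal inequality give
$$\sup_{I\in\mathcal I_n,\,f\in\mathcal D_n}|\widehat{\mathcal L}(I,f)-\mathcal L(I,f)|=O_p\big(\mathcal B\sqrt{\Pi_n\log n/n}\big)=o_p(1).$$
In the outcome layer, we apply this conditionally on the event indicators. Both subsamples have size of order $n$ with probability tending to one.

Each network in Lemma 2 eventually belongs to $\mathcal I_n$. Comparing $\widehat I$ with these networks yields
$$\Big\{\sup_{f\in\mathcal D_n}\mathcal L(\widehat I,f)-\mathcal J^*\Big\}_+=o_p(1).$$
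Every subsequence has a further subsequence along which this quantity tends to zero almost surely, and Lemma 3 applies along it. Hence $\int W_1(\widehat Q_v,Q_v^*)\,d\rho\to0$ in probability. It is bounded, so it also converges in mean. □

## S3 Proofs of Theoretical Results in Section 5

### S3.1 Proofs of Corollary 2 and Theorem 3

For any counterfactual generator, $R$ is a quadratic function with quadratic part $A$. If $u^*$ minimizes it over the convex set $\mathcal U$, then $c(u)\ge A(u-u^*)$. The left side in Corollary 2 equals $\min_a\int A(u-a)\,dQ^*$, so Theorem 1(ii) proves the corollary.

For Theorem 3, recall that $\kappa(P)=\{1-\int b(c)\,dP\}_+$.

(i) The function $b$ is decreasing and convex. By (2.2),
$$b\{c(u)\}\le\sum_tp_t\,b(\alpha_3|u_t-\mu_t|^2).$$
Integration gives (5.1). Equality holds under the coupling with $u_1-\mu_1=u_0-\mu_0$.

(ii) Expanding $b(s)=\sum_{j\ge1}e^{-js}$ gives
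$$\int_{\mathbb R^k}b(\alpha_3|y|^2)\,dy=\zeta(k/2)(\pi/\alpha_3)^{k/2}.$$
Now apply (i).

(iii) Suppose that both densities are at least $2\gamma>0$ within distance $\eta$ of their means. For $j\ge0$, let $B_j=\{y:2^{-j-1}\eta<|y|\le2^{-j}\eta\}$. Consider the measure with density
$$\gamma\sum_j|B_j|^{-1}\,1_{B_j}(u_0-\mu_0)\,1_{B_j}(u_1-\mu_1).$$
Its marginals are dominated by $F_0$ and $F_1$. Complete it to a coupling by adding the suitably normalized product of the remaining marginals.

On the $j$th product of annuli, $c=O(4^{-j})$. Thus, for any weights, $\int b(c)\,dP$ is at least a positive multiple of $\sum_j2^{(2-k)j}=\infty$.

(iv) Drop the $\alpha_2$ term and expand $b$ again:
$$\int b(c)\,d(F_0\otimes F_1)\le K^2\sum_{j\ge1}\frac{\pi^2}{j^2\alpha_3^2p_0p_1}=\frac{K^2\pi^4}{6\alpha_3^2p_0p_1}.\qquad\square$$

### S3.2 Proof of Theorem 4

**Lemma 4.** *Fix a continuous $c\ge0$ with a unique zero. Then $\theta(P)$ and $Q^*(P)$ are continuous under weak convergence of $P$.*

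*Proof.* Let $P_n\to P$ weakly. For $s<1$, the function $w_s$ is bounded and continuous, so $N_n(s)\to N(s)$. Strict monotonicity of $N$ gives $\theta_n\to\theta$.

If $\phi$ is continuous and vanishes near the zero of $c$, then $\phi w_{\theta_n}\to\phi w_\theta$ uniformly. Hence $\int\phi\,dQ^*(P_n)\to\int\phi\,dQ^*(P)$. Sums of such functions and constants are dense in $C(\mathcal U)$. □

In (i) and (ii), translate so that $F$ has mean zero. The atom at the origin contributes nothing to $\xi^*$.

(i) Both $P$ and $c$ are invariant under $u\mapsto-u$. We may therefore replace $g$ by its even part $\bar g$, which is strictly increasing in $|m|$ on the support of $F$. With $u'=(u_1,u_0)$, exchangeability gives
$$2\xi^*(P)=\int\{\bar g(u_1)-\bar g(u_0)\}\{w_\theta(u)-w_\theta(u')\}\,dP.$$
Now
$$c(u)-c(u')=\alpha_3(p_1-p_0)(u_1^2-u_0^2),$$
and $w_\theta$ is strictly decreasing in $c$. The integrand thus has the sign of $p_0-p_1$ whenever $|u_0|\ne|u_1|$, which holds almost surely.

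(ii) Suppose that $\xi^*$ vanishes for all couplings with densities. We show that $g$ is constant on the support $S$ of $F$.

Any coupling $P$ is a weak limit of couplings with densities, namely
$$\sum_{B,B'}P(B\times B')\,F(\cdot\mid B)\otimes F(\cdot\mid B')$$
over partitions with vanishing mesh. By Lemma 4, $\xi^*$ vanishes for all couplings.

Let $P^0$ be the diagonal coupling, and put $\theta_0=\theta(P^0)$. Define
$$K(a,y)=\{g(y)-g(a)\}\,w_{\theta_0}(a,y)\quad(a\ne y),\qquad K(a,a)=0.$$
Take distinct $a_1,\dots,a_l\in S$, where $l\in\{2,3\}$ and indices are cyclic. Let $G_i$ be $F$ conditioned on a small closed ball about $a_i$, the balls being disjoint. Let $G_i^0$ be the diagonal coupling of $G_i$. For small $\epsilon>0$,
$$P^\epsilon=P^0+\epsilon\sum_i(G_i\otimes G_{i+1}-G_i^0)$$
is a coupling of $F$ with itself. The diagonal contributes nothing to $\xi^*$, so
$$0=\frac{\xi^*(P^\epsilon)}{\epsilon}=\sum_i\int\{g(u_1)-g(u_0)\}\,w_{\theta(P^\epsilon)}\,d(G_i\otimes G_{i+1}).$$
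On these products of balls, $c$ is bounded away from zero. Let $\epsilon\to0$, using Lemma 4, and then shrink the balls. This gives $\sum_iK(a_i,a_{i+1})=0$.

Fix $a_0\in S$ and put $\phi=K(a_0,\cdot)$. The identities for $l=2,3$ imply $K(a,y)=\phi(y)-\phi(a)$ on $S\times S$. Put $\psi=g+\phi$. Since $1+1/w_{\theta_0}=e^c/\theta_0$,
$$\psi(y)-\psi(a)=\theta_0^{-1}e^{c(a,y)}\{\phi(y)-\phi(a)\},\qquad a,y\in S.\tag{S3.1}$$

Fix distinct $a_1,a_2,a_3\in S$. Write $E_i(y)=\theta_0^{-1}e^{c(a_i,y)}$, $\phi_i=\phi(a_i)$ and $\psi_i=\psi(a_i)$. By (S3.1), the matrix with rows $(1,E_i,\psi_i-\phi_iE_i)$ annihilates $(\psi(y),-\phi(y),-1)^\top$. Its determinant therefore vanishes:
$$\sum_{i=1}^3(\psi_{i+1}-\psi_{i+2})E_i(y)+\sum_{i=1}^3(\phi_i-\phi_{i+1})E_i(y)E_{i+1}(y)=0,\qquad y\in S.$$
The left side is real analytic and $S$ has positive Lebesgue measure, so the identity holds on all of $\mathbb R^k$.

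Put $\beta=\alpha_2+\alpha_3p_1>0$. Up to positive constants, the six functions $E_i$ and $E_iE_{i+1}$ are the exponentials of
$$\beta|y|^2-2\alpha_2a_i^\top y\qquad\text{and}\qquad2\beta|y|^2-2\alpha_2(a_i+a_{i+1})^\top y.$$
Since $\alpha_2>0$, all pairwise differences of these exponents are nonconstant. Comparing growth along a generic line shows that the six functions are linearly independent. Thus $\phi_1=\phi_2=\phi_3$ and $\psi_1=\psi_2=\psi_3$. The three points were arbitrary, so $g=\psi-\phi$ is constant on $S$.

If $p_1=1/2$, then $c$ is symmetric in its two arguments. Exchanging the coordinates of $P$ then reverses the sign of $\xi^*(P)$.

(iii) Put $\lambda=\alpha_2+\alpha_3p_0p_1$. Since $p_0u_0^2+p_1u_1^2\ge p_0p_1(u_1-u_0)^2$, we have $A(u)\ge\lambda(u_1-u_0)^2$. Jensen's inequality and Theorem 1(ii) give $\lambda(\xi^*-\xi)^2\le\log2$.

For sharpness, let $s=(\lambda^{-1}\log2)^{1/2}$ and $a=(-p_1s,p_0s)$, so that $A(a)=\log2$. Give $F_t$ mass $1-\epsilon$ at $a_t$ and mass $\epsilon$ at $-a_t(1-\epsilon)/\epsilon$. Then convolve it with the uniform law on $(-\epsilon,\epsilon)$, and use the product coupling.

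Both means are zero, so $\xi=0$. By Corollary 1, $Q^*$ converges weakly to the point mass at $a$ as $\epsilon\to0$. Its second moments are bounded by Theorem 1(ii). Hence $\xi^*\to a_1-a_0=s$. □

### S3.3 Proof of Theorem 5

Write $A(\cdot,\cdot)$ for the bilinear form of $A$. Up to an affine function of $a$, the objective in (5.2) is
$$A(a)+2\log\int\exp\{A(u)-2A(u,a)\}\,dQ.$$
The first term is strongly convex and the second is convex.

Equation (S1.1) says that $P+Q^*=\theta^{-1}e^cQ^*$. Comparing total masses gives
$$P+Q^*=\frac{2e^c}{\int e^c\,dQ^*}\,Q^*,\qquad c(u)=A(u-\mu).\tag{S3.2}$$
For $Q=Q^*$, the gradient of the objective at $a=\mu$ is therefore
$$-\int\nabla A(u-\mu)\,d(P+Q^*)+\int\nabla A(u-\mu)\,dQ^*=-\int\nabla A(u-\mu)\,dP=0,$$
because $P$ has mean $\mu$. Thus $a(Q^*,A)=\mu$, and (S3.2) gives $\mathcal R(Q^*,A)=P$.

Suppose that $Q_j\to Q$ weakly and $A_j\to A$, with $A$ positive definite. The convex objectives in (5.2) converge pointwise, hence locally uniformly, and so their minimizers converge. The weights in $\mathcal R$ then converge uniformly on $\mathcal U$. It follows that $\int\phi\,d\mathcal R(Q_j,A_j)\to\int\phi\,d\mathcal R(Q,A)$ for every continuous $\phi$.

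By Theorem 2, $(\widehat Q_x,\widehat A_x)\to(Q_x^*,A_x)$ in probability under the product of the sampling law and $\rho$. Since $\|\mathcal R(Q,A)\|\le3$, replacing $\widehat g_x$ by $g_x$ changes $\widetilde\xi(x)$ by at most $6\sup_m|\widehat g_x(m)-g_x(m)|$. Hence, in the same sense,
$$\widetilde\xi(x)\to\int\{g_x(u_1)-g_x(u_0)\}\,dP_x=\xi(x).$$
Uniform boundedness gives convergence in mean. □

## References

Anthony, M. and P. L. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Azadi, S., C. Olsson, T. Darrell, I. Goodfellow, and A. Odena (2019). Discriminator rejection sampling. In *International Conference on Learning Representations*.

Bai, Y., T. Ma, and A. Risteski (2019). Approximability of discriminators implies diversity in GANs. In *International Conference on Learning Representations*.

Bartlett, P. L., N. Harvey, C. Liaw, and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research 20*(63), 1–17.

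Borwein, J. M. and A. S. Lewis (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM Journal on Optimization 3*, 248–267.

Daunas, F., I. Esnaola, S. M. Perlaza, and H. V. Poor (2024). Equivalence of the empirical risk minimization to regularization on the family of $f$-divergences. *arXiv:2402.00501*.

Goodfellow, I., J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio (2014). Generative adversarial nets. *Advances in Neural Information Processing Systems 27*.

Huan, C., X. Song, and H. Yuan (accepted). Conditional generative adversarial network for individualized causal mediation analysis with survival outcome, with Supplementary Material. *Statistica Sinica*, doi:10.5705/ss.202024.0188.

Huan, C., R. Sun, and X. Song (2024). Conditional generative adversarial networks for individualized causal mediation analysis. *Journal of Causal Inference*, doi:10.1515/jci-2022-0069.

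Imai, K., L. Keele, and T. Yamamoto (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science 25*, 51–71.

Isola, P., J.-Y. Zhu, T. Zhou, and A. A. Efros (2017). Image-to-image translation with conditional adversarial networks. In *IEEE Conference on Computer Vision and Pattern Recognition*.

Lee, S., J. Ha, and G. Kim (2019). Harmonizing maximum likelihood with GANs for multimodal conditional generation. In *International Conference on Learning Representations*.

Liu, S., X. Zhou, Y. Jiao, and J. Huang (2021). Wasserstein generative learning of conditional distribution. *arXiv:2112.10039*.

Ramasinghe, S., M. Farazi, S. Khan, N. Barnes, and S. Gould (2021). Rethinking conditional GAN training: An approach using geometrically structured latent manifolds. *Advances in Neural Information Processing Systems 34*.

Tamano, S. and M. Imaizumi (2026). Extended Wasserstein-GAN approach to causal distribution learning: Density-free estimation and minimax optimality. *arXiv:2605.10206*.

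Westerhout, J. and H. D. Nguyen (2026). Exact solutions to unrestricted generalized variational inference problems. *arXiv:2606.25492*.

Yoon, J., J. Jordon, and M. van der Schaar (2018). GANITE: Estimation of individualized treatment effects using generative adversarial nets. In *International Conference on Learning Representations*.

Zhang, J., H. Huang, Z. Zhan, and C. Ou (2026). Distributional causal mediation via conditional generative modeling. *arXiv:2605.01765*.

Zhou, X., Y. Jiao, J. Liu, and J. Huang (2022). A deep generative approach to conditional sampling. *Journal of the American Statistical Association*; arXiv:2110.10277.
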